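\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{subsection}
\theoremstyle{plain}
\newtheorem{thm}[subsection]{Theorem}
\newtheorem{prop}[subsection]{Proposition}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{cor}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[subsection]{Definition}
\newtheorem{notn}[subsection]{Notation}
\newtheorem{cont}[subsection]{Contents}
\theoremstyle{remark}
\newtheorem{rem}[subsection]{Remark}

\title[Short proofs of the Bovdi--P\'al theorems]{Short proofs of the Bovdi--P\'al universality theorems for a single neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
We give short proofs of two theorems of Bovdi and P\'al on the functions computed by one neuron. Their asymptotic formula over finite fields, which implies the Bovdi--Geche conjecture, is read off from an exact identity and the Weil bound. Their theorem on periodic complex neurons follows from Kronecker's theorem applied to a tangent line, without an equidistribution theorem for dilates. We also remove the logarithmic factor from the asymptotic formula, and prove the original conjecture without the Weil bound.
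\end{abstract}
\maketitle

\section{Introduction}

A neuron evaluates an affine form and applies a fixed activation function to the result. Bovdi and P\'al \cite{BP} recently found two settings, one over finite fields and one over $\mathbb C$, in which a single neuron can compute every function on a given finite set. We refer to their introduction for the history of the problem. The purpose of this paper is to prove both of their theorems, at full strength, by simpler arguments. We begin with the terminology.

\begin{defn} Let $K$ be a field and let $\Phi$ be a partially defined map from $K$ to a set $Y$. For $x,w\in K^n$ write $\langle x,w\rangle=\sum_i x_iw_i$. Given $X\subseteq K^n$, we say that $(w,T)\in K^n\times K$ \emph{realises} $f:X\to Y$ if $\Phi(\langle x,w\rangle+T)$ is defined and equal to $f(x)$ for all $x\in X$. We call $(K,\Phi)$ \emph{universal} for $X$ if all maps $X\to Y$ can be realised. A weight vector $w$ is \emph{separating} if $x\mapsto\langle x,w\rangle$ is injective on $X$, that is, if $w$ lies on none of the hyperplanes $\langle x-y,w\rangle=0$ with $x\neq y$ in $X$.
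\end{defn}

\begin{defn}\label{def:finite} Let $\mathbb F$ be a field with $Q$ elements, $\varepsilon$ a primitive element of $\mathbb F$, and $q\geq2$ a divisor of $Q-1$. Put $h=(Q-1)/q$, let $Y\subseteq\mathbb F^*$ be the subgroup of order $q$, and define $\Phi_\varepsilon:\mathbb F^*\to Y$ by
$$\Phi_\varepsilon(\varepsilon^a)=\varepsilon^{h\lfloor a/h\rfloor}\qquad(0\leq a\leq Q-2).$$
Let $X\subseteq\mathbb F^n$ be a set of $N\geq2$ points. We write $R_f(\mathbb F,\varepsilon)$ for the number of pairs $(w,T)$ which realise $f:X\to Y$ with this activation function.
\end{defn}

\begin{thm}\label{thm:counting} For all data as in Definition \ref{def:finite} we have
$$\left|R_f(\mathbb F,\varepsilon)-\frac{Q^{n+1}}{q^N}\right|\leq N^2Q^{n+1/2}(1+\log Q)^N.$$
\end{thm}

This contains \cite[Theorem~1.5]{BP}, where $X$ is a product of nontrivial subgroups of $\mathbb F^*$ and the constant is an unspecified function of $N$. The main term dominates as $Q$ grows, which gives the following

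\begin{cor} If $Q$ is large enough in terms of $N$ and $q$, then $(\mathbb F,\Phi_\varepsilon)$ is universal for $X$, whichever primitive element $\varepsilon$ is used.\qed
\end{cor}

The Bovdi--Geche conjecture, as quoted in \cite{BP}, asks for less. Given $q$ and the orders of the subgroups, it requires only one universal pair $(\mathbb F,\Phi_\varepsilon)$, with $Q-1$ a proper multiple of each of these numbers.

Counting patterns with the Weil bound is a classical method (see \cite{DE}). For discrete logarithms lying in an interval, the closest work before \cite{BP} is that of S\'ark\"ozy \cite{Sa}, Gyarmati \cite{Gy} and Dartyge--S\'ark\"ozy--Szalay \cite{DSS} over prime fields. Our proof of Theorem \ref{thm:counting} has the same two inputs as the one in \cite{BP}: the Weil bound, and the estimate for the Fourier coefficients of an interval familiar from the P\'olya--Vinogradov inequality. What we simplify is the deduction. We fix the weight before expanding, and we give the principal character the exponent $Q-1$ instead of $0$. The count is then exactly a linear combination of Weil sums in one variable. This removes the character sums in $n+1$ variables \cite[Lemma~2.4]{BP}, the corrections at the zeros of the affine forms, and the separate hyperplane estimate for the main term. It also shows that for large $Q$ any one separating weight serves for all $f$.

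\begin{defn} Let $q\geq2$ and $\ell\geq1$ be integers. For $z\in\mathbb C^*$ and $0\leq j<q$ we set $\Phi_{q,\ell}(z)=j\in\mathbb Z/q\mathbb Z$ when
$$\frac{\ell\arg z}{2\pi}\in\Big(\frac jq,\frac{j+1}q\Big)+\mathbb Z.$$
This condition does not depend on the branch of the argument. At all other points of $\mathbb C$ we leave $\Phi_{q,\ell}$ undefined.
\end{defn}

\begin{thm}\label{thm:complex} Let $X$ be a nonempty finite subset of $\mathbb C^n$, and let $w$ be any separating vector. There is an $\ell_0$ such that, for all integers $\ell\geq\ell_0$, each $f:X\to\mathbb Z/q\mathbb Z$ is realised with respect to $\Phi_{q,\ell}$ by $(w,b)$ for some $b\in\mathbb C$.
\end{thm}

\begin{rem} Separating vectors exist, since $\mathbb C^n$ is not a finite union of hyperplanes. So we recover \cite[Theorem~1.8]{BP}, which answered a question of Aizenberg \cite{Ai}.
\end{rem}

Bovdi and P\'al show that the dilates of a certain surface equidistribute in a torus, in the tradition of \cite{Ra} and \cite{KSS}. They estimate oscillatory integrals using the null sets of real-analytic functions, smooth cut-offs and Green's theorem. We replace all of this by the definition of the derivative: near one point a large dilate of a curve is close to a line, and a line with rationally independent slopes is dense. The closest precedent is Yarotsky's argument \cite[Lemmas~1 and~2]{Ya}, from which we borrow the idea of obtaining rational independence by countability and then using Kronecker's theorem. He applies it to the position vector of a curve, and is free to choose the dilation factor. We apply it to the tangent vector, and this is what allows us to treat every large $\ell$.

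\begin{cont} Section~2 contains the proof of Theorem \ref{thm:counting}, followed by two complements on which neither theorem depends: the logarithmic factor can be removed, and the original conjecture does not need the Weil bound. Section~3 contains the proof of Theorem \ref{thm:complex}.
\end{cont}

\section{Neurons over finite fields and character sums in one variable}

We use the Weil bound in the following form \cite[Theorem~5.41]{LN}. Let $\rho$ be a character of $\mathbb F^*$ of order $M>1$, and set $\rho(0)=0$. If $P\in\mathbb F[t]$ has $d$ distinct roots in $\overline{\mathbb F}$ and is not a constant times an $M$-th power, then
$$\Big|\sum_{T\in\mathbb F}\rho(P(T))\Big|\leq(d-1)\sqrt Q.$$

\begin{notn} Put $M=Q-1$ and $\zeta=e^{2\pi i/M}$, and from now on let $\rho$ be the character of order $M$ with $\rho(\varepsilon)=\zeta$. Let $1_B$ be the indicator function of $B=\{1,\varepsilon,\ldots,\varepsilon^{h-1}\}$. For $y\in Y$ the set of points where $\Phi_\varepsilon$ takes the value $y$ is $yB$.
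\end{notn}

\begin{lemma}\label{lem:interval} There are $c_1,\ldots,c_M\in\mathbb C$ with $c_M=1/q$ and $\sum_s|c_s|\leq1+\log Q$ such that
$$1_B(z)=\sum_{s=1}^Mc_s\,\rho(z^s)\qquad\text{for all }z\in\mathbb F.$$
\end{lemma}

\begin{proof} Take $c_s=\frac1M\sum_{a=0}^{h-1}\zeta^{-as}$, so that $c_M=1/q$. The identity is Fourier inversion for $z\neq0$, and both sides vanish at $z=0$. For $s<M$, summing the geometric progression gives
\begin{equation}\label{eq:coefficient}
|c_s|\leq\frac1{M\sin(\pi s/M)}\leq\frac1{2\min(s,M-s)}.
\end{equation}
Hence $\sum_s|c_s|\leq\frac12+\sum_{1\leq s\leq M/2}\frac1s\leq\frac32+\log\frac M2\leq1+\log Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counting}] Let $r(w)$ be the number of $T$ such that $(w,T)$ realises $f$, that is, such that $(T+\langle x,w\rangle)/f(x)\in B$ for all $x\in X$. Multiplying the expansions of these $N$ conditions given by Lemma \ref{lem:interval}, we get
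\begin{equation}\label{eq:identity}
r(w)=\sum_{s\in\{1,\ldots,M\}^X}\Big(\prod_{x\in X}c_{s_x}\Big)
\sum_{T\in\mathbb F}\rho\bigg(\prod_{x\in X}\Big(\frac{T+\langle x,w\rangle}{f(x)}\Big)^{s_x}\bigg).
\end{equation}
Suppose that $w$ is separating. Then the polynomial in $T$ on the right has $N$ distinct roots, with multiplicities $s_x$. The term $s=(M,\ldots,M)$ equals $(Q-N)/q^N$. In every other term some multiplicity is not divisible by $M$, so the Weil bound applies. As $N/q^N\leq1$, we obtain
$$\Big|r(w)-\frac Q{q^N}\Big|\leq1+(N-1)\sqrt Q\Big(\sum_{s=1}^M|c_s|\Big)^N
\leq N\sqrt Q\,(1+\log Q)^N.$$
At most $\binom N2Q^{n-1}$ vectors $w$ are not separating, and for these the left hand side is at most $Q$. Summing over all $w\in\mathbb F^n$ proves the theorem, since $N+\binom N2\leq N^2$.
\end{proof}

We turn to the two complements. The first comes from the homogeneity of \eqref{eq:identity} in $(w,T)$, together with a case of Young's convolution inequality.

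\begin{prop} We have
$$\left|R_f(\mathbb F,\varepsilon)-\frac{Q^{n+1}}{q^N}\right|\leq(N+1)^NQ^{n+1/2}.$$
In particular $(\mathbb F,\Phi_\varepsilon)$ is universal for $X$ once $Q>(q(N+1))^{2N}$.
\end{prop}

\begin{proof} Sum \eqref{eq:identity} over the separating $w$ before estimating. The substitution $(w,T)\mapsto(\varepsilon w,\varepsilon T)$ shows that the term indexed by $s$ equals $\zeta^{\sum s_x}$ times itself, so it vanishes unless $M\mid\sum s_x$. Under this condition any $N-1$ coordinates of $s$ determine the remaining one. Put $p=N/(N-1)$. By the inequality of arithmetic and geometric means,
$$\sum_{M\mid\sum s_x}\ \prod_x|c_{s_x}|
\leq\sum_{M\mid\sum s_x}\frac1N\sum_{y\in X}\prod_{x\neq y}|c_{s_x}|^p
=\Big(\sum_{s=1}^M|c_s|^p\Big)^{N-1}.$$
By \eqref{eq:coefficient} we have $\sum_s|c_s|^p\leq1+\sum_{s\geq1}s^{-p}\leq N+1$. The previous proof therefore bounds the error by
$$(N-1)(N+1)^{N-1}Q^{n+1/2}+\Big(1+\binom N2\Big)Q^n\leq(N+1)^NQ^{n+1/2}.\qedhere$$
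\end{proof}

The second complement replaces the Weil bound by a standard mean square estimate over all characters. It is weaker than the corollary in the introduction, but it still implies the Bovdi--Geche conjecture, because the number of primitive elements tends to infinity with $Q$.

\begin{prop} If $Q>N^2$, then the number of primitive elements $\varepsilon$ for which $(\mathbb F,\Phi_\varepsilon)$ is not universal for $X$ is bounded in terms of $N$ and $q$.
\end{prop}

\begin{proof}[Proof without the Weil bound] As $Q>N^2$, there is a separating $w$. Let $a_1,\ldots,a_N$ be the values $\langle x,w\rangle$, and let $V=\mathbb F\setminus\{-a_1,\ldots,-a_N\}$, so that $|V|\geq Q/2$. For each of the $q^N$ open boxes $\prod_k(j_k/q,(j_k+1)/q)$ in $(\mathbb R/\mathbb Z)^N$, use the Weierstrass approximation theorem to fix a real trigonometric polynomial which has positive constant term and is negative outside the box.

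If $(\mathbb F,\Phi_\varepsilon)$ is not universal, then one of these boxes contains none of the points $\big(\frac1{2\pi}\arg\rho(T+a_k)\big)_k$ with $T\in V$. The sum of its polynomial over these points is negative, so the nonconstant terms outweigh the constant one. Hence
\begin{equation}\label{eq:large}
\Big|\sum_{T\in V}\rho(G_m(T))\Big|\geq\delta|V|,\qquad G_m(t)=\prod_k(t+a_k)^{m_k},
\end{equation}
for some $m$ in a finite set $H\subset\mathbb Z^N\setminus\{0\}$, where $H$ and $\delta>0$ depend only on $N$ and $q$. The nonconstant rational function $G_m$ takes each value at most $|m|=\sum_k|m_k|$ times. By orthogonality of the characters $\chi$ of $\mathbb F^*$,
$$\sum_\chi\Big|\sum_{T\in V}\chi(G_m(T))\Big|^2\leq M\,|m|\,|V|\leq2|m|\,|V|^2.$$
So for each $m\in H$ at most $2|m|/\delta^2$ characters satisfy \eqref{eq:large}. The claim follows, since $\rho$ determines $\varepsilon$.
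\end{proof}

\section{Periodic complex neurons and Kronecker's theorem}

Write $\mathbb T=\mathbb R/\mathbb Z$. We need only the density of an irrational line in a torus, which is due to Kronecker. For completeness we include Weyl's proof \cite{We}.

\begin{lemma}\label{lem:kronecker} Let $X$ be a finite set, and let $\alpha\in\mathbb R^X$ satisfy $\langle m,\alpha\rangle\neq0$ for all nonzero $m\in\mathbb Z^X$. Then the line $\mathbb R\alpha$ has dense image in $\mathbb T^X$.
\end{lemma}

\begin{proof} For $F(y)=e^{2\pi i\langle m,y\rangle}$ with $m\in\mathbb Z^X$, direct integration shows that $\frac1S\int_0^SF(\tau\alpha)\,d\tau\to\int_{\mathbb T^X}F$ as $S\to\infty$. By uniform approximation the same holds for all continuous $F$. Now take a nonzero $F\geq0$ supported in a given nonempty open set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complex}] Choose $c\in\mathbb C$ such that the distinct numbers $a_x=\langle x,w\rangle+c$ all lie in the upper half-plane. Define a curve $\Theta=(\theta_x)_{x\in X}:\mathbb R\to\mathbb R^X$ by $\theta_x(t)=\frac1{2\pi}\arg(t+a_x)$, with the argument taken in $(0,\pi)$. The pair $(w,c+t)$ realises $f$ with respect to $\Phi_{q,\ell}$ exactly when $\ell\Theta(t)$, reduced modulo $\mathbb Z^X$, lies in the open box
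$$\mathcal B_f=\prod_{x\in X}\Big(\frac{f(x)}q,\frac{f(x)+1}q\Big)\subset\mathbb T^X.$$
The derivatives
$$\theta_x'(t)=\frac1{4\pi i}\Big(\frac1{t+a_x}-\frac1{t+\overline{a_x}}\Big)$$
are rational functions, and $\theta'_x$ is the only one with a pole at $-a_x$. So for each nonzero $m\in\mathbb Z^X$ the function $\langle m,\Theta'(t)\rangle$ has finitely many zeros. As $\mathbb R$ is uncountable, there is a $t_0\in\mathbb R$ such that Lemma \ref{lem:kronecker} applies to $\alpha=\Theta'(t_0)$.

Suppose that the theorem fails. There are finitely many maps $f$, so for one of them there are infinitely many $\ell$ such that no pair $(w,b)$ realises $f$. By compactness, $\ell\Theta(t_0)$ converges to some $u\in\mathbb T^X$ along a subsequence of these $\ell$. By Lemma \ref{lem:kronecker} there is a $\tau\in\mathbb R$ with $u+\tau\alpha\in\mathcal B_f$. Along the subsequence, the definition of the derivative gives
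$$\ell\,\Theta\Big(t_0+\frac\tau\ell\Big)=\ell\,\Theta(t_0)+\tau\alpha+o(1)\longrightarrow u+\tau\alpha\quad\text{in }\mathbb T^X.$$
Since $\mathcal B_f$ is open, $(w,c+t_0+\tau/\ell)$ realises $f$ for all large $\ell$ in the subsequence. This is a contradiction.
\end{proof}

\end{document}
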